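# Submodular Maximization over Antichains: A Polynomial-Time Polylogarithmic Approximation, with an Application to Star Degree Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star degree centrality (SDC) problem asks for an induced star with the largest open neighborhood. We study it on graphs in which every neighborhood induces a comparability graph, so that the leaves of a star form an antichain of a partial order. Our main result is a randomized polynomial-time $O(\log^3 d)$-approximation for maximizing any nonnegative submodular function, monotone or not, over the antichains of any partial order on $d$ elements. On these graphs, it approximates the weighted SDC of a node of degree $d$ within $O(\log^3 d)$. We also give a compact formulation with integrality gap $O(\log^3 d)$ for a fixed center. The existing formulations have gap $\Omega(\sqrt d)$, even after adding all valid inequalities in the star variables. On the same graphs, no polynomial-time algorithm has ratio $\log^{1-\varepsilon} n$, where $n$ is the number of nodes, unless $\mathcal{NP}$ has randomized quasi-polynomial-time algorithms. The method rests on a decomposition theorem for partial orders and on a rounding procedure that does not look at the objective. For monotone objectives, it also applies to stable matchings and minimum $s$–$t$ cuts.

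*Key words:* Star degree centrality; Submodular maximization; Antichains; Decomposition algorithm

## 1 Introduction

Star degree centrality (SDC) was introduced by Vogiatzis and Camur [2019] to detect essential proteins. It scores a node by the largest open neighborhood of an induced star centered there. They show that the objective is submodular but not monotone, and give a greedy method with ratio $O(d)$ for a center of degree $d$. Camur et al. [2022] develop a decomposition algorithm for the problem. They also prove that SDC is $\mathcal{NP}$-complete on bipartite graphs, although independent sets are easy to optimize there. Their open directions include weighted objectives and stronger valid inequalities, in particular clique inequalities.

On general graphs, little can be guaranteed. Attaching many pendant nodes to each neighbor of the center turns the problem into maximum independent set, so a ratio of $d^{1-\varepsilon}$ is $\mathcal{NP}$-hard to achieve [Zuckerman 2007]. The bipartite result points to a finer question. *When independent sets among the candidate leaves are easy to optimize, how hard does the overlap of their neighborhoods make the problem?*

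This is an instance of a broader question about the cost of replacing a linear objective with a submodular one. Contention resolution schemes keep the cost constant for many constraints [Chekuri et al. 2014]. These include independent sets in chordal graphs and in graphs of bounded inductive independence [Chekuri and Quanrud 2023]. For paths in a directed graph, and hence for chains of a partial order, Chekuri and Pál [2005] obtain a logarithmic ratio for monotone objectives in quasi-polynomial time. Chekuri et al. [2026] study bipartite perfect matchings and prove nearly logarithmic hardness there.

We address antichains, that is, independent sets in comparability graphs. Contention resolution loses a polynomial factor here, as we show in Section 3. We know of no published ratio better than the elementary $O(\sqrt d)$, which comes from repeatedly removing antichains of size at least $\sqrt d$. We obtain $O(\log^3 d)$ in randomized polynomial time, for every partial order and every nonnegative submodular function. The analysis also gives a statement about distributions. From $2d$ probabilities associated with an unknown random antichain, one can sample an antichain that is within $O(\log^3 d)$ of it in expectation for all such functions at once.

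Several ingredients come from earlier work. Labeling a reachability set by its first element in a random order goes back to Cohen [1997]. Telescoping logarithmic growth over scales is familiar from Fakcharoenphol et al. [2004]. We round on a tree in the manner of Garg et al. [2000], and submodular objectives on trees were treated by Calinescu and Zelikovsky [2005]. Comparing a random process with independent copies of itself is a device from stochastic probing [Bradac et al. 2019]. Our cuts resemble those of Nemhauser and Wolsey [1981], and our master problem uses the lazy projection method of Zinkevich [2003]. The hardness proof adapts the recursion of Halperin and Krauthgamer [2003]. The main additions are the decomposition of an arbitrary partial order and the cuts built on its order intervals.

Section 2 defines the problem, and Section 3 compares the formulations. Section 4 states the approximation results and proves the lower bound. Section 5 develops the algorithm and proves the upper bounds. Section 6 treats stable matchings and minimum cuts, and Section 7 concludes.

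## 2 Problem Definition

Let $G=(V,E)$ be an undirected graph with $n$ nodes and rational node weights $w\ge 0$. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ that have a neighbor in $S$. Let $\bar N^2(i)$ be the set of nodes at distance exactly two from $i$. Logarithms are in base two.

**Definition 1.** The *weighted star degree centrality* of a node $i$ is
$$\vartheta_i=\max\{w(N(\{i\}\cup A)) : A\subseteq N(i) \text{ is independent}\}.$$
The SDC problem asks for a star attaining $\max_i\vartheta_i$.

**Definition 2.** Let $(P,\prec)$ be a partial order. An *antichain* is a possibly empty set of pairwise incomparable elements. For $u\preceq v$, the *order interval* $[u,v]$ is $\{p: u\preceq p\preceq v\}$. The *comparability graph* of $P$ joins every two comparable elements. A graph is *locally comparability* if every neighborhood induces a comparability graph.

This class contains all triangle-free graphs, 3-colorable graphs, comparability graphs and circle graphs. A partial order with a given comparability graph can be found in polynomial time [Golumbic 1980].

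**Definition 3.** A function $f:2^P\to\mathbb{R}$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. The *submodular antichain problem* is to maximize a nonnegative submodular function over the antichains of $P$. The function is given by an oracle that returns rational values.

Fix a center $i$ in a locally comparability graph and put $P=N(i)$. The function $A\mapsto w(N(\{i\}\cup A))$ is nonnegative, and it is a weighted coverage function minus a linear function. Computing $\vartheta_i$ is therefore a submodular antichain problem. Throughout, $d=|P|$, and we assume $d\ge2$.

**Example 1.** Let $N(i)$ induce a complete multipartite graph with $k$ parts of size $k$. For each part, add $k^2$ nodes adjacent exactly to that part. This graph is locally comparability, and $d=k^2$. All leaves of a star centered at $i$ lie in one part, so $\vartheta_i\le 2k^2$ for unit weights.

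We use two published facts about a nonnegative submodular function $f$. Write $f^*(R)=\max_{X\subseteq R}f(X)$.

* **(F1)** If $R'$ is a uniformly random subset of $R$, then $\mathbb{E}f(R')\ge f^*(R)/4$ [Feige et al. 2011].
* **(F2)** If a random set $W$ contains each element with probability at most $1/2$, not necessarily independently, then $\mathbb{E}f(W)\ge f(\emptyset)/2$ [Buchbinder et al. 2014].

## 3 Mathematical Formulations

We begin with the formulations [VCIP] and [NIP] studied by Camur et al. [2022], with the center fixed at $i$. Let $l_p$ indicate that $p$ is a leaf. In both, the contribution $z_j$ of a node $j\in\bar N^2(i)$ is limited only by
$$z_j\le 1,\qquad z_j\le\sum_{p\in N(j)\cap P}l_p. \tag{1}$$

**Proposition 1.** *For a fixed center in a locally comparability graph, the linear programming (LP) relaxations of [VCIP] and [NIP] can have value at least $\vartheta_i\sqrt d/2$. This remains true after adding all valid inequalities in the star variables.*

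*Proof.* In Example 1, the vector $l\equiv1/k$ is the average of $k$ stars, so it satisfies all such inequalities. Constraints (1) permit $z_j=1$ for all $k^3$ nodes of $\bar N^2(i)$, while $\vartheta_i\le2k^2$. □

Thus, clique inequalities on the leaves cannot close the gap. Sampling the leaves independently with probability $1/k$ covers $\Omega(k^3)$ nodes in expectation, so the example also defeats contention resolution.

Our formulation records where the antichain lies relative to each element. Consider the polytope
$$\mathcal K=\{x=(a,b)\in[0,1]^P\times[0,1]^P:\ a_p\le b_p\ \ \forall p,\quad b_p\le a_q\ \ \forall p\prec q\},$$
which is an order polytope in the sense of Stanley [1986]. An antichain $A$ defines a point $x^A\in\mathcal K$. Set $a_p=1$ if some element of $A$ is strictly below $p$, set $b_p=1$ if some element of $A$ is below or equal to $p$, and set all other coordinates to zero. Then $b_p-a_p$ indicates whether $p\in A$.

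**Proposition 2.** *Let $u\preceq v$. Then $b_v-a_u\ge0$ on $\mathcal K$. If an antichain $A$ meets $[u,v]$, then $b_v-a_u=1$ at $x^A$.*

*Proof.* The first claim follows from the constraints of $\mathcal K$. If $p\in A\cap[u,v]$, then $b_v=1$. An element of $A$ strictly below $u$ would be strictly below $p$, so $a_u=0$. □

For $j\in\bar N^2(i)$ and $p\in N(j)\cap P$, let $z_{jp}$ indicate that $j$ is credited to the leaf $p$. Set $z_{jp}=0$ for all other pairs. The *order interval program* is as follows.

[OIP]:
$$
\begin{aligned}
\max\ &\sum_{p\in P}w_p(1-b_p+a_p)+\sum_{j\in\bar N^2(i)}w_j\sum_{p\in P} z_{jp} &&&&\text{(2a)}\\
\text{s.t. }&\sum_{p\in P}z_{jp}\le1, &&\forall j &&\text{(2b)}\\
&\sum_{p\in[u,v]}z_{jp}\le b_v-a_u, &&\forall j,\ \forall u\preceq v &&\text{(2c)}\\
&z\ge0,\quad (a,b)\in\mathcal K\text{ integral}. &&&&\text{(2d)}
\end{aligned}
$$

Constraints (2b) credit each node at most once. Constraints (2c) are valid by Proposition 2. Conversely, for integral $(a,b)\in\mathcal K$, the elements with $b_p-a_p=1$ form an antichain, and (2c) with $u=v$ allows credit only to those elements. Hence the optimum of [OIP] is $\vartheta_i$. It has $O(nd^2)$ constraints.

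**Theorem 1.** *If $N(i)$ induces a comparability graph, the LP relaxation of [OIP] has value $O(\log^3 d)\,\vartheta_i$.*

*Proof.* See Section 5.3. □

## 4 Complexity Discussion

### 4.1 Approximable Cases

The following is our main result.

**Theorem 2.** *There is a randomized polynomial-time algorithm that, for every partial order on $d$ elements and every nonnegative submodular function $f$, returns an antichain of expected value $\Omega(\mathrm{OPT}/\log^3 d)$. Here $\mathrm{OPT}$ is the largest value of an antichain.*

*Proof.* See Section 5.4. □

The output never has value above $\mathrm{OPT}$, so polynomially many repetitions give the same ratio, up to a factor of two, with high probability. Applying the theorem at every center gives the next result.

**Corollary 1.** *On locally comparability graphs of maximum degree $\Delta\ge2$, the weighted SDC problem has a randomized polynomial-time $O(\log^3\Delta)$-approximation.*

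### 4.2 Hardness of Approximation

A *cograph* is built from single nodes by disjoint unions and complete joins. Cographs are comparability graphs, and their induced subgraphs are cographs.

**Theorem 3.** *Consider the unweighted SDC problem on graphs in which every neighborhood induces a cograph. It is $\mathcal{NP}$-hard to approximate within any constant. For fixed $0<\varepsilon<1$, it has no randomized polynomial-time $\log^{1-\varepsilon}n$-approximation unless $\mathcal{NP}$ has bounded-error randomized quasi-polynomial-time algorithms.*

*Proof.* For some $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic [Petrank 1994]. Extend each edge to a triple by adding a new vertex. Call the resulting vertex set $X$, and let $m=|X|$. In the YES case, some coloring gives every triple three different colors. In the NO case, every coloring fails to do so on at least a $\gamma$ fraction of the triples.

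Let $H_0$ be a single node. To form $H_r$, take a copy $H^{v,c}$ of $H_{r-1}$ for each $v\in X$ and $c\in\{1,2,3\}$. For each $v$, completely join its three copies to one another. Then $H_r$ is a cograph on $(3m)^r$ nodes.

Define a random independent set $T_r$ of $H_r$, called a *test*. Let $T_0$ be the single node. To draw $T_r$, choose a triple $e$ and a color $c$ uniformly, and take the union of independent draws of $T_{r-1}$ in the copies $H^{v,c}$, $v\in e$.

In the YES case, following the good coloring recursively gives an independent set that meets every test. In the NO case, let $q_r$ be the largest probability with which a fixed independent set meets $T_r$. An independent set uses at most one copy for each $v$. It thus defines a coloring, which we complete arbitrarily. Let $\xi$ be the number of vertices of $e$ with color $c$. Then $\mathbb{E}\xi=1$ and $\Pr[\xi\ge2]\ge\gamma/3$. With $q=q_{r-1}$,
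$$q_r\le\mathbb{E}\big[1-(1-q)^\xi\big]\le\mathbb{E}\big[\xi q-q^2\mathbf 1_{\xi\ge2}\big]\le q-\gamma q^2/3.$$
Hence $1/q_r\ge1/q_{r-1}+\gamma/3$, and $q_r\le3/(\gamma r)$.

Build $G$ from $H_r$ by adding a node $i$ adjacent to all of $H_r$. Also draw $M=r^2(|H_r|+2)$ independent tests, and for each add a node adjacent exactly to that test. The neighborhood of $i$ is $H_r$, and that of a test node is independent. In the neighborhood of a node of $H_r$, the test nodes are isolated, and the rest is $i$ joined to an induced subgraph of $H_r$. So every neighborhood induces a cograph.

In the YES case, $\vartheta_i\ge M$. In the NO case, apply Hoeffding's inequality and a union bound over the at most $2^{|H_r|}$ independent sets. With probability at least $1-e^{-4}$, none of them meets more than $(q_r+1/r)M$ of the sampled tests. Any induced star meets $H_r$ in a union of two independent sets. Its neighborhood therefore has size at most
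$$2(q_r+1/r)M+|H_r|+1=O(M/r).$$

The gap is $\Omega(r)$, and $\log n=O(r\log m)$. Taking $r=\lceil(\log m)^{1/\varepsilon}\rceil$ gives a quasi-polynomial reduction with $\log^{1-\varepsilon}n=O(r^{1-\varepsilon^2})=o(r)$.

For constant $r$, the experiment that draws $T_r$ has polynomially many equally likely outcomes. Listing each equally often, with $M\ge r|H_r|$, gives a deterministic polynomial reduction with the same gap. □

## 5 Solution Methodology

The method alternates between a master problem, which proposes a point $x\in\mathcal K$, and a subproblem. The subproblem decomposes $P$ according to $x$, samples an antichain, and returns a random optimality cut. We fix
$$D=\lceil\log(2d)\rceil,\qquad J=2^D,\qquad K=90D^2,\qquad \rho=80K(D+2).$$
Thus $2d\le J<4d$ and $\rho=O(\log^3d)$.

### 5.1 Decomposition of the Order

**Theorem 4.** *Given a rational point $(a,b)\in\mathcal K$, one can compute in deterministic polynomial time a rooted tree of* clusters *of depth at most $D$, a* home *cluster for each element, and a function $\Phi:P\to[0,K)$ with the following properties. Let $P_C$ be the set of elements whose home is $C$ or a descendant of $C$.*

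1. *If $C$ has depth $k\ge1$, then $P_C$ lies in a computed order interval $[u_C,v_C]$ with $b_{v_C}-a_{u_C}\le20\cdot2^{-k}$.*
2. *If $p\prec q$ and the lowest common ancestor of their homes has depth $k$, then $\Phi(q)-\Phi(p)\ge2^{-k}$.*

The first property limits how often an antichain can meet a cluster. The second lets different clusters make independent choices without creating a conflict. We need two lemmas.

**Lemma 1.** *Let $\mathcal F$ be a family of at most $2dD$ nonempty subsets of $P$. One can find in polynomial time a permutation of $P$ with the following property. For every sequence $U_1\supseteq\dots\supseteq U_r$ in $\mathcal F$, the first element of $U_t$ in the permutation changes at most $4D\,(1+\log(|U_1|/|U_r|))$ times as $t$ increases.*

*Proof.* Consider a pair $U'\subseteq U$ in $\mathcal F$ with $|U'|\ge|U|/2$. Say that it *fails* if $U'$ contains none of the first $4D$ elements of $U$. Under a random permutation, this has probability at most $2^{-4D}=J^{-4}$. There are at most $(2dD)^2\le J^4/4$ pairs, so the expected number of failures is below one. Given an initial segment of the permutation, each failure probability is zero, one, or an explicit ratio of binomial coefficients. The method of conditional expectations therefore finds a permutation with no failure.

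Divide the sequence into runs on which $\lfloor\log(|U_1|/|U_t|)\rfloor$ is constant. There are at most $1+\log(|U_1|/|U_r|)$ runs. Each set in a run has at least half the size of the set that starts the run. Its first element is therefore among the first $4D$ elements of that set. Finally, the first element only moves later in the permutation as $t$ increases, so no value returns after it has been left. □

**Lemma 2.** *Let $h:\mathbb Z^2\to[0,D]$ be nonincreasing in its first argument and nondecreasing in its second. Then*
$$\sum_{s\in\{1,2,4,\dots,J/2\}}\ s\sum_{\tau\in\{0,s,\dots,J-s\}}\big[h(\tau,\tau+3s)-h(\tau+s,\tau+3s)\big]\le4JD.$$

*Proof.* Let $\bar h(r)=\sum_{t=0}^{J-1}h(t,t+r)$, which lies in $[0,JD]$. By monotonicity,
$$
\begin{aligned}
h(\tau,\tau+3s)&\le h(t,t+4s) &&\text{for }\tau-s<t\le\tau,\\
h(\tau+s,\tau+3s)&\ge h(t,t+s) &&\text{for }\tau+s\le t<\tau+2s.
\end{aligned}
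$$
Hence the term for a given $s$ is at most
$$\sum_{t=-s+1}^{J-s}h(t,t+4s)-\sum_{t=s}^{J+s-1}h(t,t+s)\le\bar h(4s)-\bar h(s)+2sD.$$
Summed over $s$, the differences telescope to at most $\bar h(2J)+\bar h(J)\le2JD$. The remaining terms add at most $2JD$. □

*Proof of Theorem 4.*

**Discretization.** Let $r:P\to\{0,\dots,d-1\}$ give the positions in a linear extension of $P$. Put
$$\alpha_p=\lfloor da_p\rfloor+r(p),\qquad \beta_p=\lfloor db_p\rfloor+r(p)+1.$$
Then $0\le\alpha_p<\beta_p\le J$, and $p\prec q$ implies $\beta_p\le\alpha_q$. For $u\preceq v$,
$$b_v-a_u\le(\beta_v-\alpha_u)/d\le4(\beta_v-\alpha_u)/J. \tag{3}$$

**Clusters.** Fix $k\in\{1,\dots,D\}$ and let $s=J2^{-k}$. Call $p$ *$k$-short* if $\beta_p-\alpha_p\le s$. For such an element, define its *anchor* $\tau=s\lfloor\alpha_p/s\rfloor$ and the sets
$$U_k(p)=\{c\succeq p:\beta_c\le\tau+3s\},\qquad L_k(p)=\{c\preceq p:\alpha_c\ge\tau-2s\}.$$
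Both sets contain $p$. Apply Lemma 1 to the family of all these sets, over all $k$ and $p$. The *$k$-label* of $p$ consists of its anchor, the first element of $U_k(p)$, and the first element of $L_k(p)$.

A $k$-short element is also short for all smaller indices. The clusters of depth $k$ are the distinct sequences of labels $1,\dots,k$ of the $k$-short elements. The parent of a cluster is obtained by dropping its last label, and the root is the empty sequence. The home of $p$ is its longest label sequence.

For a cluster $C$ of depth $k\ge1$, let $v_C$ and $u_C$ be the upper and lower elements in its last label. Then $P_C\subseteq[u_C,v_C]$ and $\beta_{v_C}-\alpha_{u_C}\le5s$. Property 1 follows from (3).

**The function $\Phi$.** Give a pair $p\prec q$ the cost $2^{-k}$, where $k$ is the depth of the lowest common ancestor of their homes. The cost of a chain is the total cost of its consecutive pairs. Let $\Phi(p)$ be the largest cost of a chain ending in $p$. This is a longest path computation in an acyclic graph, and Property 2 holds by definition. It remains to show that every chain costs less than $K$.

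Fix a chain. Say that a consecutive pair *splits at $k$* if one of its elements is not $k$-short, or if their $k$-labels differ. Let $B_k$ be the number of such pairs. Every pair splits at $D$, because distinct elements of the chain have distinct $\alpha$-values. Hence every pair has cost $2^{-(k-1)}$ for some $k\le D$ at which it splits. The chain costs at most $2\sum_{k=1}^D2^{-k}B_k$.

The intervals $[\alpha_p,\beta_p)$ of the chain are disjoint. So at most $2\cdot2^k$ pairs contain an element that is not $k$-short. At most $2^k$ further pairs have different anchors. Therefore
$$B_k\le3\cdot2^k+B_k^U+B_k^L,$$
where $B_k^U$ and $B_k^L$ count the pairs of $k$-short elements with the same anchor at which the first element of $U_k$, respectively $L_k$, changes.

To bound $B_k^U$, define
$$h(t,t')=\log\max\big\{1,\ |\{c:\ \beta_c\le t',\ c\succeq p\text{ for some chain element }p\text{ with }\alpha_p\ge t\}|\big\}.$$
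This function meets the hypotheses of Lemma 2. Along the $k$-short chain elements with anchor $\tau$, the sets $U_k$ decrease. The first has size at most $2^{h(\tau,\tau+3s)}$. The last has size at least $2^{h(\tau+s,\tau+3s)}$, since it is nonempty and every chain element with $\alpha_p\ge\tau+s$ lies above those with anchor $\tau$. Lemma 1 gives
$$B_k^U\le4D\sum_{\tau\in\{0,s,\dots,J-s\}}\big[1+h(\tau,\tau+3s)-h(\tau+s,\tau+3s)\big].$$
Unused anchors may be included because their terms are positive. Since $2^{-k}=s/J$, Lemma 2 yields
$$\sum_k2^{-k}B_k^U\le4D(D+4D)=20D^2.$$

To bound $B_k^L$, define
$$h'(t,t')=\log\max\big\{1,\ |\{c:\ \alpha_c\ge J-t',\ c\preceq p\text{ for some chain element }p\text{ with }\alpha_p<J-t\}|\big\}.$$
This function also meets the hypotheses of Lemma 2. Put $\tau'=J-\tau-s$. The sets $L_k$ with anchor $\tau$ increase along the chain. The last has size at most $2^{h'(\tau',\tau'+3s)}$, and the first has size at least $2^{h'(\tau'+s,\tau'+3s)}$. As $\tau'$ ranges over the same values as $\tau$, we again obtain the bound $20D^2$.

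The chain therefore costs at most $2(3D+40D^2)<K$. □

### 5.2 Rounding

Fix $x\in\mathcal K$ and its decomposition. Make the following independent random choices.

* The root chooses one of the $K$ intervals $[t,t+1)$, $t=0,\dots,K-1$, uniformly.
* Every other cluster uses a fair bit to choose the left or right half of its parent's interval. All intervals are half-open.
* Every element tosses a coin that succeeds with probability $1/4$.

Let $R$ consist of the elements $p$ whose coin succeeds and for which $\Phi(p)$ lies in the interval chosen by the home of $p$. Let $R'$ be a uniformly random subset of $R$.

**Proposition 3.** *The sets $R$ and $R'$ are antichains.*

*Proof.* Suppose $p\prec q$ both lie in $R$, and the lowest common ancestor of their homes has depth $k$. Its interval has length $2^{-k}$ and contains $\Phi(p)$ and $\Phi(q)$. This contradicts Property 2 of Theorem 4. □

We organize the outcomes into a forest. A *cell of depth $k$* is a pair $\nu=(C,I)$, where $C$ is a cluster of depth $k$, $I=[t2^{-k},(t+1)2^{-k})$ for an integer $t$, and
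$$P_\nu=\{p\in P_C:\Phi(p)\in I\}$$
is nonempty. For $k\ge1$, its parent consists of the parent of $C$ and the dyadic interval of twice the length that contains $I$. In addition, each element $p$ forms a *unit cell* with $P_\nu=\{p\}$. Its parent is the cell that contains $p$ and whose cluster is the home of $p$.

The cells containing a given element form a path from a cell of depth zero to a unit cell. Thus there are at most $d(D+2)$ cells, and two cells are disjoint unless one is an ancestor of the other.

A cell $(C,I)$ is *active* if $C$ chooses $I$. A unit cell is active if its element lies in $R$. Let $\pi_\nu$ be the probability that $\nu$ is active. It equals $2^{-k}/K$ at depth $k$. For a unit cell, it is one quarter of the parent's value.

Each cell also receives an affine function $\sigma_\nu$ on $\mathcal K$. At depth zero, $\sigma_\nu\equiv1$. For a cell $(C,I)$ of positive depth, $\sigma_\nu(a,b)=b_{v_C}-a_{u_C}$. A unit cell inherits the function of its parent. By Proposition 2 and Theorem 4, for every antichain $A$,
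$$\sigma_\nu(x^A)\ge\mathbf 1[A\cap P_\nu\ne\emptyset]\qquad\text{and}\qquad\sigma_\nu(x)\le80K\pi_\nu. \tag{4}$$

### 5.3 Optimality Cuts

Independently for each cell $\nu$, draw a set $R_\nu$ distributed as $R\cap P_\nu$ conditioned on $\nu$ being active. This only requires simulating the choices below $\nu$. For a unit cell, $R_\nu=P_\nu$.

Let $Z_\nu$ be the union of the sets $R_\mu$ over all proper ancestors $\mu$ of $\nu$. Define
$$m_\nu=\max\{0,\ f(Z_\nu\cup R_\nu)-f(Z_\nu)\},\qquad g=f(\emptyset)+\sum_\nu m_\nu\sigma_\nu.$$
The random affine function $g$ is our cut. We show that it nearly bounds the value of every antichain, and that the rounding nearly attains its value at $x$.

**Lemma 3.** *For every antichain $A$, we have $\mathbb{E}g(x^A)\ge f(A)/2$. If $f$ is monotone, then every outcome satisfies*
$$f(A)\le f(\emptyset)+\sum_{\nu:\,A\cap P_\nu\neq\emptyset}m_\nu.$$

*Proof.* List the cells that meet $A$, with ancestors before descendants. Let $W$ be the union of their sets $R_\nu$. Consider a cell $\nu$ in the list, and let $Y$ be the union of the earlier sets. Then $Z_\nu\subseteq Y$. Earlier cells that are not ancestors of $\nu$ are disjoint from it, so $(Z_\nu\cup R_\nu)\cap Y=Z_\nu$. Submodularity gives $f(Y\cup R_\nu)-f(Y)\le m_\nu$. Summing and using (4),
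$$f(W)\le f(\emptyset)+\sum_{\nu:\,A\cap P_\nu\ne\emptyset}m_\nu\le g(x^A).$$

The unit cells in the list contribute exactly $A$. Thus $W=A\cup W^\circ$, where $W^\circ$ is the union over the other cells. This proves the monotone claim.

If the home of $p$ has depth $k_p$, then
$$\Pr[p\in W^\circ]\le\frac14\sum_{k=0}^{k_p}2^{-(k_p-k)}\le\frac12.$$
Applying (F2) to $X\mapsto f(A\cup X)$ gives $\mathbb{E}f(W)\ge f(A)/2$. □

**Lemma 4.** $\mathbb{E}g(x)\le\rho\,\mathbb{E}f^*(R)\le4\rho\,\mathbb{E}f(R')$.

*Proof.* The second inequality is (F1). For the first, define
$$\Delta_f(B\mid Z)=\max_{X\subseteq B\setminus Z}\big[f(Z\cup X)-f(Z)\big].$$
By submodularity, this quantity does not increase when $Z$ grows. Also, $m_\nu\le\Delta_f(R_\nu\mid Z_\nu)$. We claim that
$$\mathbb{E}m_\nu\le\mathbb{E}\big[\Delta_f(R\cap P_\nu\mid R\setminus P_\nu)\ \big|\ \nu\text{ is active}\big]. \tag{5}$$

Let $\mu_0,\dots,\mu_r=\nu$ be the path down to $\nu$, with $\mu_0$ of depth zero. For $t<r$, define a set $O_t$ as follows. If $\mu_{t+1}$ is the unit cell of $p$, put $O_t=P_{\mu_t}\setminus\{p\}$. Otherwise put $O_t=P_{\mu_t}\setminus P_C$, where $C$ is the cluster of $\mu_{t+1}$.

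Condition on $\nu$ being active. This fixes exactly the random choices along the path. Every element outside $P_\nu\cup\bigcup_tO_t$ is excluded by one of those choices. Hence
$$R\setminus P_\nu=\bigcup_{t<r}(R\cap O_t).$$
The sets $R\cap O_t$ and $R\cap P_\nu$ are determined by disjoint collections of the remaining bits and coins, so they are independent. Moreover, $R\cap O_t$ has the same distribution as it has when we condition only on $\mu_t$ being active. That is the distribution of $R_{\mu_t}\cap O_t$.

The conditioned pair $(R\cap P_\nu,\ R\setminus P_\nu)$ is therefore distributed as
$$\Big(R_\nu,\ \bigcup_{t<r}(R_{\mu_t}\cap O_t)\Big).$$
The last union is contained in $Z_\nu$, which proves (5).

Now divide the cells into $D+2$ layers: one for each depth, and one for the unit cells. The cells of a layer are disjoint. Fix a layer and an outcome $R$. For each active cell $\nu$ in the layer, let $X_\nu$ attain $\Delta_f(R\cap P_\nu\mid R\setminus P_\nu)$. Add these sets to $\emptyset$ one at a time. When $X_\nu$ is added, the current set lies in $R\setminus P_\nu$, so the gain is at least $\Delta_f(R\cap P_\nu\mid R\setminus P_\nu)$. The gains total at most $f^*(R)-f(\emptyset)$.

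Multiply (5) by $\pi_\nu$ and sum over all layers. We obtain
$$\sum_\nu\pi_\nu\,\mathbb{E}m_\nu\le(D+2)\big(\mathbb{E}f^*(R)-f(\emptyset)\big).$$
By (4), $\mathbb{E}g(x)\le f(\emptyset)+\rho\,(\mathbb{E}f^*(R)-f(\emptyset))\le\rho\,\mathbb{E}f^*(R)$. □

The distribution of $R'$ does not depend on $f$. This gives the statement about distributions announced in the introduction.

**Theorem 5.** *Given only $P$ and a rational point $x\in\mathcal K$, one can sample in polynomial time an antichain $R'$ with the following property. For every random antichain $A$ with $\mathbb{E}x^A=x$ and every nonnegative submodular function $f$,*
$$\mathbb{E}f(R')\ge\frac{\mathbb{E}f(A)}{8\rho},\qquad\rho=O(\log^3d).$$

*Proof.* Draw $A$ independently of $g$. Since $g$ is affine, Lemmas 3 and 4 give
$$\tfrac12\,\mathbb{E}f(A)\le\mathbb{E}g(x^A)=\mathbb{E}g(x)\le4\rho\,\mathbb{E}f(R').\qquad\square$$

*Proof of Theorem 1.* Let $(x,z)$ be a rational optimal solution of the LP relaxation, and round $x$ to $R$. Fix $j\in\bar N^2(i)$, and form the cut for the monotone submodular function $f(X)=\mathbf 1[X\cap N(j)\ne\emptyset]$.

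For $p\in N(j)\cap P$, Lemma 3 with $A=\{p\}$ gives $1\le\sum_{\nu:\,p\in P_\nu}m_\nu$. Multiply by $z_{jp}$, sum over $p$, and apply (2b) and (2c):
$$\sum_pz_{jp}\le\sum_\nu m_\nu\sum_{p\in P_\nu}z_{jp}\le\sum_\nu m_\nu\sigma_\nu(x)=g(x).$$
By Lemma 4, $\sum_pz_{jp}\le\rho\Pr[R\cap N(j)\ne\emptyset]$. So the second sum in (2a) is at most $\rho\,\mathbb{E}\,w(N(\{i\}\cup R))\le\rho\vartheta_i$. The first sum is at most $w(P)\le\vartheta_i$. □

### 5.4 The Master Problem

For the SDC objective, solving the relaxation of [OIP] supplies a suitable point $x$. For an objective given by an oracle, we find suitable points from the cuts.

Let $F=\max\{f(\emptyset),\max_pf(\{p\})\}$, so that $F\le\mathrm{OPT}$. Nonnegative submodular functions are subadditive, and hence $0\le f\le dF$. We may assume $F>0$. The gradient of every cut has Euclidean norm at most $\Gamma=2d^2(D+2)F$. Put
$$\eta=\frac{F}{4\Gamma^2},\qquad T=\frac{32d\,\Gamma^2}{F^2}=128d^5(D+2)^2.$$

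**Algorithm 1: Submodular maximization over antichains**

1. Set $y_1=0$.
2. For $t=1,\dots,T$:
   * Let $x_t$ be the Euclidean projection of $y_t$ onto $\mathcal K$.
   * Decompose $P$ at $x_t$ by Theorem 4.
   * Sample an antichain $R'_t$ and a cut $g_t$.
   * Set $y_{t+1}=y_t+\eta\nabla g_t$.
3. Return the best of $R'_1,\dots,R'_T$.

*Proof of Theorem 2.* Each projection is a convex quadratic program, solvable in polynomial time [Kozlov et al. 1980]. The coordinates of $y_t$ are $\eta$ times signed sums of polynomially many oracle values. Thus the algorithm runs in polynomial time.

Let $\psi(y)=\max_{x\in\mathcal K}(\langle y,x\rangle-\|x\|^2/2)$. The maximizer is the projection of $y$ onto $\mathcal K$, and $\psi(0)=0$. By strong concavity, every $x\in\mathcal K$ satisfies
$$\langle y_t,x\rangle-\|x\|^2/2\le\psi(y_t)-\|x-x_t\|^2/2.$$
Adding $\eta\langle\nabla g_t,x\rangle$ and maximizing over $x$ gives
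$$\psi(y_{t+1})\le\psi(y_t)+\eta\langle\nabla g_t,x_t\rangle+\eta^2\Gamma^2/2.$$

Let $A$ be an optimal antichain. Since $\|x^A\|^2\le2d$, we have $\psi(y_{T+1})\ge\eta\sum_t\langle\nabla g_t,x^A\rangle-d$. Combining these inequalities, every outcome satisfies
$$\frac1T\sum_t\big[g_t(x^A)-g_t(x_t)\big]\le\frac d{\eta T}+\frac{\eta\Gamma^2}2=\frac F4\le\frac{\mathrm{OPT}}4.$$
Apply Lemmas 3 and 4 in each round, conditioned on the earlier rounds. This gives
$$\frac{\mathrm{OPT}}2-\frac{4\rho}T\sum_t\mathbb{E}f(R'_t)\le\frac{\mathrm{OPT}}4.$$
The returned antichain therefore has expected value at least $\mathrm{OPT}/(16\rho)$. □

## 6 Extensions

Antichains also encode solution families that are not closed under taking subsets. For these, we need the objective to be monotone.

**Corollary 2.** *Let $f$ be a nonnegative monotone submodular function on $m\ge2$ edges or arcs. There is a randomized polynomial-time $O(\log^3m)$-approximation for maximizing $f$ over*

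1. *the stable matchings of a bipartite graph with strict preferences, and*
2. *the minimum $s$–$t$ cuts of a directed graph with positive capacities.*

*Proof.* See Appendix A. □

## 7 Conclusion

We have shown that every nonnegative submodular function can be maximized over the antichains of a partial order within $O(\log^3d)$ in randomized polynomial time. On locally comparability graphs, this places the approximability of the SDC problem between $\log^{1-\varepsilon}n$ and $O(\log^3n)$, under the assumption of Theorem 3. It also identifies a useful family of valid inequalities for a fixed center. Inequalities on the star variables alone leave a polynomial gap, whereas the order interval inequalities reduce it to a polylogarithmic one.

The exact exponent of the logarithm remains open. Our proof relies on transitivity and does not cover all perfect neighborhoods. We have not optimized the constants or the running time, and we report no experiments. Testing constraints (2c) inside a branch-and-cut method would be a natural next step.

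## Appendix A: Proof of Corollary 2

Let $\mathcal L$ be a finite nonempty set of integer vectors that is closed under coordinatewise maximum and minimum. Suppose that each coordinate has polynomially many possible values. Suppose also that, given coordinatewise lower and upper bounds, we can find a member of $\mathcal L$ within them, or report that none exists, in polynomial time.

Let $P$ be the set of pairs $(j,c)$ such that $\ell_j=c$ for some $\ell\in\mathcal L$. Write $(j,c)\prec(j',c')$ if no $\ell\in\mathcal L$ has $\ell_j\le c$ and $\ell_{j'}\ge c'$. This relation is computable and irreflexive. It says that $\ell_j\le c$ implies $\ell_{j'}<c'$, so it is transitive. The pairs of any one vector in $\mathcal L$ form an antichain.

Conversely, let $\{(j_r,c_r)\}$ be a nonempty antichain. For all $r,r'$, including $r=r'$, find $\ell^{r,r'}\in\mathcal L$ whose coordinate $j_r$ is at most $c_r$ and whose coordinate $j_{r'}$ is at least $c_{r'}$. Then
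$$\ell=\max_{r'}\min_r\ell^{r,r'}$$
lies in $\mathcal L$ and satisfies $\ell_{j_r}=c_r$ for every $r$. Thus every antichain extends efficiently to a member of $\mathcal L$, and Theorem 2 applies to monotone objectives on the pairs.

In both applications, each pair names an edge or arc. Evaluating $f$ on the set of named edges preserves monotonicity and submodularity.

*Stable matchings.* The same agents are matched in all stable matchings. Record the rank of the partner of each matched agent on one side. These vectors are closed under maximum and minimum [Gusfield and Irving 1989]. Bounds on the ranks amount to forbidding pairs, which can be handled in polynomial time [Dias et al. 2003]. Here $|P|\le m$.

*Minimum cuts.* Decompose an acyclic maximum flow into at most $m$ paths. A minimum cut contains exactly one arc of each path, and each of its arcs lies on some path. Record the position of the cut arc on each path. Unions and intersections of the source sides of minimum cuts again define minimum cuts, which gives closure under maximum and minimum. To impose bounds, force the required path prefixes to the source side and the required suffixes to the sink side. Then test whether a cut of the original minimum value remains. Here $|P|\le m^2$. □
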